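# The Reliability of the Min-Rule for Distributed Hypothesis Testing: Network-Dependent Error Exponents and a Network-Independent Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-rule of Mitra, Richards and Sundaram rejects false hypotheses almost surely at a rate that does not depend on the network. Their concentration bound excludes an exceptional set of sample paths, and they left a cleaner bound as future work. We show that this set cannot be deleted. Every connected undirected graph of diameter $D\ge 9$ carries a model with three hypotheses, independent signals, uniform priors and uniformly bounded likelihood ratios whose error exponent is $O(\log D/D)$, although each false hypothesis is rejected at a constant rate.

We then determine how much reliability the rule can lose when agents receive additional, correctly modeled signals. For independent signals on a fixed strongly connected graph, the worst-case fraction of the sources' Bhattacharyya exponent that survives is of order $1/\kappa$. Here $\kappa$ is a parameter of the graph and the source locations that can be computed in polynomial time. For two hypotheses, or for arbitrarily dependent signals, we also find the leading constant when the sources are equally informative. Finally, a change to the normalization step keeps the guaranteed learning rate and gives a finite-time bound with network-independent exponents.

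## 1 Introduction

A group of agents observes private signals and exchanges beliefs over a graph in order to identify an unknown state. One may ask how fast false beliefs vanish on a typical sample path. One may also ask how likely it is that some agent is still wrong at time $t$. The min-rule of [1] answers the first question well: every agent inherits the rate of the best-informed agent, wherever that agent sits. Does the same hold for the second question? If not, which feature of the network matters, and can the dependence be removed? This paper answers these questions.

**Related Literature:** Linear pooling of beliefs was studied in [2]. Concentration and large-deviation bounds for log-linear pooling appear in [3–5]. For the min-rule, [1, Theorem 2] gives a network-independent concentration exponent, but only after removing a set of sample paths supplied by Egoroff's theorem. The authors of [1] note that a cleaner result needs an understanding of the transient dynamics. The rate of the min-rule has since been matched by some harmonic pooling rules [6].

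The closest work is that of Scala, Carpentiero, Matta and Sayed [7]. They observe that a rejection rate can be inflated without changing any decision, so the rate in [1] does not by itself imply reliability. They also recall that, for independent signals, log-linear pooling with doubly stochastic weights attains the centralized error exponent. For the best decentralized decision rule, graph distances affect only the prefactor of the error probability [8]. We are not aware of earlier bounds on the error exponent of the min-rule.

Normalized minimum fusion is classical in possibility theory, where it is known not to be associative [9]. Our repair is a probabilistic analogue of the ordinal normalization used there, which raises only the most plausible alternatives; see [10].

**Our Contributions:**

**1) A Finite-Time Bound and Its Sharpness:** We prove a bound with no exceptional set (Theorem 1). Its exponent decays inversely with the distance from the source. When signals may be dependent, this decay occurs on every strongly connected graph (Theorem 2).

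**2) The Worst Case for Independent Signals:** Here the relevant quantity is a different parameter $\kappa$. We give upper and lower bounds of order $1/\kappa$ for every strongly connected graph with $\kappa\ge3$ and any number of hypotheses (Theorem 3). For two hypotheses, and for undirected graphs, *every* model can be degraded to order $1/\kappa$ by adding information (Theorem 4). These constructions let one agent have large likelihood ratios. Corollary 1 removes this feature in an explicit family, at the cost of a logarithm, and refutes the clean form of [1, Theorem 2].

**3) A Repair:** Giving the missing probability mass to the leading hypothesis makes the clean form true, with a better constant (Theorem 5).

## 2 Model and Problem Formulation

**Network Model:** The agents $\mathcal V=\{1,\dots,n\}$ communicate over a fixed strongly connected directed graph $\mathcal G$ of diameter $D$. The set $\mathcal N[k]$ consists of $k$ and its in-neighbors. Paths may have length zero. All agents follow the prescribed rule.

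**Observation Model:** We use the model of [1]. There are $m\ge2$ hypotheses, the true one is $\theta^\star$, and $\Theta^-$ is the set of false ones. Agent $i$ observes signals $\xi_{i,t}$ from a finite set and knows its likelihoods $l_i(\cdot|\theta)>0$. Signal profiles are i.i.d. over time. The model is *independent* if the agents' signals are mutually independent under each hypothesis. All initial beliefs are at least $\alpha>0$, and $L$ bounds all absolute log-likelihood ratios. Probabilities are taken under $\theta^\star$.

For $\theta\in\Theta^-$, let $K_v(\theta)$ be the KL divergence from $l_v(\cdot|\theta^\star)$ to $l_v(\cdot|\theta)$, and let $\bar K(\theta)=\max_vK_v(\theta)$. We assume that each source set $S_\theta=\{v:K_v(\theta)>0\}$ is non-empty. Put
$$\Gamma_{v,\theta}(\lambda)=-\log\sum_\xi l_v(\xi|\theta^\star)^{1-\lambda}\,l_v(\xi|\theta)^\lambda .$$
Over all pairs with $v\in S_\theta$, let $K_{\min}$ and $K_{\max}$ be the extreme values of $K_v(\theta)$, and let $\Gamma(\lambda)$ be the minimum of $\Gamma_{v,\theta}(\lambda)$. The *Bhattacharyya exponent* of the sources is $\beta=\Gamma(1/2)$. Define
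$$\Phi(x)=\sup_{0<\lambda<1}\frac{\Gamma(\lambda)}{1+\lambda x}\ \ge\ \frac{2\beta}{x+2}.$$
By concavity, $\Gamma(\lambda)/\lambda\uparrow K_{\min}$ as $\lambda\downarrow0$. Hence $x\Phi(x)\to K_{\min}$ as $x\to\infty$.

Our **objective** is to bound the error exponent
$$\mathcal E=\liminf_{t\to\infty}-\frac1t\log\mathbb P\Big(\min_i\mu_{i,t}(\theta^\star)\le\tfrac12\Big),$$
where $\mu_{i,t}$ is the belief of agent $i$. In all our constructions of errors, $\mu_{i,t}(\theta^\star)$ is exponentially small. Our bounds therefore also apply to the decision that picks the largest belief.

**Definition 1 (Enrichment).** An enrichment gives the agents additional signals, with known likelihoods, that are independent of the original signals under each hypothesis. Let $\mathcal E_{\rm dep}$ be the infimum of $\mathcal E$ over all enrichments. For an independent model, let $\mathcal E_{\rm ind}$ be the infimum over the enrichments that are again independent.

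A model counts as an enrichment of itself. In bounds on $\mathcal E_{\rm dep}$ and $\mathcal E_{\rm ind}$, the source sets and the quantities derived from them refer to the original model. Enrichment cannot decrease $K_v(\theta)$, or $\Gamma_{v,\theta}(\lambda)$ for $0<\lambda<1$.

We use two distance parameters:
$$\Delta=\max_u\max_{\theta\in\Theta^-}\operatorname{dist}(S_\theta,u),\qquad R=\min_u\max_{\theta\in\Theta^-}\operatorname{dist}(S_\theta,u).$$

**Definition 2 (Exposure number).** For non-empty $B\subseteq\mathcal V$, let $B^+=\{k:\mathcal N[k]\cap B\neq\emptyset\}$. Let $d_B(S,u)$ be the least number of vertices of $B^+$ on a path from $S$ to $u$, endpoints included. The exposure number is
$$\kappa=\max_{B\ne\emptyset}\ \min_{u\in B}\ \max_{\theta\in\Theta^-}d_B(S_\theta,u).$$

Think of $B$ as a misled group. To correct one of its members, evidence against every false hypothesis must reach that member. Then $\kappa$ counts the agents along the way who listen to the group.

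## 3 The Learning Rule

Agent $i$ keeps a local Bayesian belief $\pi_{i,t}(\theta)\propto l_i(\xi_{i,t}|\theta)\,\pi_{i,t-1}(\theta)$. The min-rule sets
$$\psi_{i,t}(\theta)=\min\Big\{\pi_{i,t}(\theta),\ \min_{j\in\mathcal N[i]}\mu_{j,t-1}(\theta)\Big\},\qquad \mu_{i,t}(\theta)=\frac{\psi_{i,t}(\theta)}{\sum_{\theta'}\psi_{i,t}(\theta')}.$$
Write $p=-\log\pi$, $w=-\log\psi$ and $y=-\log\mu$. The rule becomes
$$w_{i,t}(\theta)=\max\Big\{p_{i,t}(\theta),\max_{j\in\mathcal N[i]}y_{j,t-1}(\theta)\Big\},\qquad y_{i,t}(\theta)=w_{i,t}(\theta)-z_{i,t},\tag{1}$$
where $z_{i,t}=-\log\sum_\theta e^{-w_{i,t}(\theta)}$.

**Intuition behind the results:** When an agent hears evidence against every hypothesis, normalization subtracts roughly the weakest piece from all the others. Misleading evidence of size $ct$ against $\theta^\star$ can arise with probability about $e^{-ct}$. It needs to arise only once, because the rule copies it. It can then be subtracted from the correct evidence at each of $\kappa$ hops, so $c\approx K_{\max}/\kappa$ suffices for an error.

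## 4 Analysis of the Min-Rule

### 4.1 Statement of the Results

**Theorem 1.** Allow arbitrary dependence among agents. Let $\theta\in\Theta^-$, $v,i\in\mathcal V$ and $d=\operatorname{dist}(v,i)$. For $t>d$, $r\ge0$ and $0<\lambda<1$,
$$\mathbb P\big(\mu_{i,t}(\theta)\ge e^{-r}\big)\le\frac{n+1}{\alpha}\exp\left(-\frac{(t-d)\Gamma_{v,\theta}(\lambda)-\lambda r}{1+\lambda(d+1)}\right).$$

**Theorem 2.** For every model, the following hold.

(i) If $\Delta\ge1$, then $\Phi(\Delta+1)\le\mathcal E_{\rm dep}\le K_{\max}/\Delta$.

(ii) Let $d=\operatorname{dist}(S_\theta,i)\ge1$ and $0<\epsilon<\epsilon'\le\bar K(\theta)$. Some enrichment, in general dependent, leaves $\bar K(\theta)$ unchanged and satisfies
$$\mathbb P\left(-\frac{\log\mu_{i,t}(\theta)}t\le\bar K(\theta)-\epsilon\right)\ge e^{-\epsilon't/d-o(t)}.$$

The next theorem is our main result.

**Theorem 3.** Fix $\mathcal G$, $m\ge 2$ and non-empty sets $S_\theta$, $\theta\in\Theta^-$.

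(i) Every independent model with these source sets satisfies
$$\mathcal E_{\rm ind}\ge\Phi(\kappa+1)\ge\frac{2\beta}{\kappa+3}.$$

(ii) If $\kappa\ge3$ and $\delta>0$, some independent model with these source sets satisfies
$$\mathcal E_{\rm ind}\le\frac{(12+\delta)\beta}{\kappa-2}.$$

In two important cases, we need not choose the original model.

**Theorem 4.** Consider any independent model, with any positive initial beliefs.

(i) If $m=2$ and $\kappa\ge3$, then $\mathcal E_{\rm ind}\le K_{\max}/(\kappa-1)$.

(ii) If $\mathcal G$ is undirected and $R\ge5$, then $\mathcal E_{\rm ind}\le3K_{\max}/(R-4)$.

**Proposition 1.** The number $\kappa$ can be computed in polynomial time. It satisfies $R+1\le\kappa\le\Delta+1$. If $\mathcal G$ is undirected, then $\kappa\le R+2$.

**Corollary 1.** There is an absolute constant $c_0$ with the following property. Every connected undirected graph of diameter $D\ge9$ carries a globally identifiable independent model with three hypotheses, uniform priors, $L\le c_0$ and $\min_\theta\bar K(\theta)\ge\frac12\log3$, in which some agent $h$ and some false $\theta$ satisfy
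$$\mathbb P\big(\mu_{h,t}(\theta)\ge\tfrac12\big)\ge\exp\Big(-c_0\frac{\log D}{D}\,t\Big)\quad\text{for all large }t.$$

The guarantees are proved in Appendix A, Theorem 2 in Appendix B, and the independent constructions in Appendix C.

### 4.2 Discussion of the Results

**Comments on Theorems 1 and 2:** Suppose $\theta$ has a single source, with fixed likelihoods, at distance $d$ from $i$. Take $r=(\bar K(\theta)-\epsilon)t$ and $\lambda=d^{-1/2}$ in Theorem 1. The resulting exponent is $(1-o(1))\epsilon/d$ as $d\to\infty$, which matches Theorem 2(ii). Similarly, if the sources have fixed likelihoods and a common divergence $K$, then $\mathcal E_{\rm dep}\sim K/\Delta$ as $\Delta\to\infty$.

**Comments on Theorems 3 and 4:** For such sources and $m=2$, we get $\mathcal E_{\rm ind}\sim K/\kappa$ as $\kappa\to\infty$. On undirected graphs, the two bounds on $\mathcal E_{\rm ind}$ are within a factor $3+o(1)$ as $R\to\infty$.

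Undirected graphs show a change between two and three hypotheses. With two, $R=0$ and $\mathcal E_{\rm ind}\ge2\beta/5$ on every such graph. With three, and one source for each false hypothesis, $R$ is half the distance between the two sources, rounded up. In contrast, log-linear pooling with doubly stochastic weights attains the centralized exponent [7], which is at least $\beta$ under every independent enrichment.

**Comments on Corollary 1:** Theorem 2 of [1] bounds the event in Theorem 2(ii) with exponent $\epsilon^2/(8L^2)$, after intersecting it with a set $\Omega'(\delta)$ of probability at least $1-\delta$. Take $\epsilon=\bar K(\theta)/2$ and $D$ large in Corollary 1. The bound then fails if $\Omega'(\delta)$ is deleted, as does any positive exponent depending only on $\epsilon$ and $L$. The theorem as stated in [1] is not contradicted.

## 5 Learning despite Misleading Signals

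The loss comes from spreading the missing mass proportionally. The *leader-normalized min-rule* computes $\psi_{i,t}$ as before, picks any maximizer $\hat\theta$ of $\psi_{i,t}$, and sets
$$\mu_{i,t}(\theta)=\psi_{i,t}(\theta)\quad(\theta\ne\hat\theta),\qquad \mu_{i,t}(\hat\theta)=1-\sum_{\theta\ne\hat\theta}\psi_{i,t}(\theta).$$
This is a probability vector because $\psi_{i,t}\le\pi_{i,t}$. The agents store and transmit the same objects as before.

**Theorem 5.** Use the leader-normalized min-rule, with arbitrary dependence among agents. In the notation of Theorem 1, and for any $0<\lambda'<1$,
$$\mathbb P\big(\mu_{i,t}(\theta)\ge e^{-r}\big)\le\frac1\alpha e^{\lambda r-(t-d)\Gamma_{v,\theta}(\lambda)}+\frac{n+1}\alpha e^{-(t-d)\Gamma_{v,\theta}(\lambda')/(1+\lambda')}.$$
Moreover:

(a) $\liminf_t-\frac1t\log\mu_{i,t}(\theta)\ge\bar K(\theta)$ almost surely.

(b) For $0<\epsilon\le\bar K(\theta)$,
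$$\liminf_{t\to\infty}-\frac1t\log\mathbb P\left(-\frac{\log\mu_{i,t}(\theta)}t\le\bar K(\theta)-\epsilon\right)\ge\frac{\epsilon^2}{3L^2}.$$

(c) $\mathcal E_{\rm dep}\ge\Phi(1)\ge2\beta/3$.

**Remark 1.** Theorems 1 and 5 extend, with $d=nT$, to time-varying graphs whose union over each block $[jT,(j+1)T)$ is strongly connected. Any $nT$ consecutive steps contain $n-1$ full blocks, and each block enlarges the set of agents reached from $v$ until all are reached. This gives a time-respecting walk of length $nT$, allowing self-loops, which is all the proofs use.

## 6 Examples

**Example 1 (Impact of Additional Links):** Let $m=2$, and let agent 1 be the only source on the directed cycle $1\to2\to\dots\to n\to1$. On the path from agent 1 to the first vertex of any set $B$, only the endpoints can lie in $B^+$. Thus $\kappa\le2$, and $\mathcal E_{\rm ind}\ge2\beta/5$. Now let agent $n\ge3$ also transmit to everyone. The set $B=\{n\}$ gives $\kappa=n$, so $\mathcal E_{\rm ind}\le K_{\max}/(n-1)$.

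**Example 2 (Impact of Signal Allocation):** Let $m=3$ on an undirected path, with one informative signal for each false hypothesis. If one agent receives both, then $\mathcal E_{\rm ind}\ge2\beta/5$. If the two endpoints receive one each, then $\mathcal E_{\rm ind}=O(K_{\max}/n)$. The almost-sure rates guaranteed by [1] are the same in both cases.

## 7 Conclusion

The learning rate of the min-rule is network-independent, but its worst-case error exponent is not. We determined the order of the loss and removed it by changing the normalization.

Two gaps remain. For $m\ge3$ on directed graphs, we show that some model suffers the loss $1/\kappa$, but not that every model does. Under a uniform bound on $L$, Corollary 1 is a factor $\log D$ above our guarantee. We have not studied Byzantine agents.

## Appendix A. Proofs of the Guarantees

The first lemma collects consequences of (1). Part (c) is the logarithmic form of the path argument in [1, Lemma 5].

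**Lemma 1.**

(a) $0\le z_{k,s}\le\min_\theta w_{k,s}(\theta)$.

(b) $y_{k,s}(\theta)$ and $w_{k,s}(\theta)$ are at most the largest of the initial values of $y(\theta)$ and the values of $p(\theta)$ up to time $s$, over all agents.

(c) Let $k_0,\dots,k_\ell$ satisfy $k_{j-1}\in\mathcal N[k_j]$, and put $z_j=z_{k_j,s-\ell+j}$. Then
$$y_{k_\ell,s}(\theta)\ge p_{k_0,s-\ell}(\theta)-\sum_{j=0}^\ell z_j .$$
If $\ell\ge1$, then also $w_{k_\ell,s}(\theta)\ge y_{k_0,s-\ell}(\theta)-\sum_{j=1}^{\ell-1}z_j$.

(d) $y_{k,s}(\theta)=\log\big(1+\sum_{\theta'\ne\theta}e^{w_{k,s}(\theta)-w_{k,s}(\theta')}\big)$.

*Proof.* Part (a) follows from $\max_\theta\psi(\theta)\le\sum_\theta\psi(\theta)\le1$. Parts (b) and (c) follow by iterating (1). Part (d) restates the normalization. ∎

Let $M_k=\max\{\log(1/\alpha),\ \sup_sp_{k,s}(\theta^\star)\}$ and $M=\max_kM_k$. By Lemma 1(a) and (b), every $z_{k,s}$ is at most $M$.

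**Lemma 2.** For all real $x$ and $0<\lambda<1$,
$$\mathbb P(M_k\ge x)\le\frac{e^{-x}}\alpha,\qquad \mathbb P\big(p_{v,s}(\theta)\le x\big)\le\frac1\alpha e^{\lambda x-s\Gamma_{v,\theta}(\lambda)}.$$

*Proof.* The process $1/\pi_{k,s}(\theta^\star)$ is a positive combination of likelihood ratios against $\theta^\star$. It is therefore a positive martingale with mean at most $1/\alpha$. Ville's maximal inequality gives the first bound, which is trivial for $x\le\log(1/\alpha)$.

For the second, $\mathbb E[\pi_{v,s}(\theta)^\lambda]\le\mathbb E[(\pi_{v,s}(\theta)/\pi_{v,s}(\theta^\star))^\lambda]\le\alpha^{-1}e^{-s\Gamma_{v,\theta}(\lambda)}$. Apply Markov's inequality. ∎

*Proof of Theorem 1.* Lemma 1(c) gives $y_{i,t}(\theta)\ge p_{v,t-d}(\theta)-(d+1)M$. So $y_{i,t}(\theta)\le r$ implies that $M\ge x$ or $p_{v,t-d}(\theta)\le r+(d+1)x$. Apply Lemma 2 with
$$x=\frac{(t-d)\Gamma_{v,\theta}(\lambda)-\lambda r}{1+\lambda(d+1)}.\qquad∎$$

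*Proof of Theorem 3(i).* Fix an independent enrichment and $t>n^2$. Let $Z=\sum_kM_k$. Let $X$ be the minimum of $p_{v,s}(\theta)$ over $\theta\in\Theta^-$, $v\in S_\theta$ and $t-n^2\le s\le t$. We claim that no agent errs at time $t$ if
$$X\ge(\kappa+1)Z+\log(2m).\tag{2}$$

Put $t_j=t-(n-j)n$. We show by induction on $j$ that some $j$ agents have $\mu_{k,s}(\theta^\star)>1/2$ for all $s\in[t_j,t]$. The case $j=0$ is vacuous.

Given $j<n$ such agents, let $B$ consist of the others. By Definition 2, some $u\in B$ is reached from each $S_\theta$ by a path with at most $\kappa$ vertices in $B^+$. Fix $s\in[t_{j+1},t]$ and apply Lemma 1(c) to this path. All the times involved are at least $t_j+1$.

A vertex in $B^+$ contributes at most $M$. A vertex $k\notin B^+$ hears only beliefs above $1/2$ on $\theta^\star$, so it contributes at most $\max\{M_k,\log2\}=M_k$. Hence
$$y_{u,s}(\theta)\ge X-\kappa M-Z\ge\log(2m)$$
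for every false $\theta$. Thus $\mu_{u,s}(\theta^\star)>1/2$, which completes the induction.

Let $x=\Gamma(\lambda)/(1+\lambda(\kappa+1))$. If (2) fails, then $Z\ge xt$ or $X\le(\kappa+1)xt+\log(2m)$. The $M_k$ are independent, so Lemma 2 gives $\mathbb E e^{aZ}<\infty$ for every $a<1$. The first event therefore has exponent at least $x$. By Lemma 2 and a union bound, the second has exponent at least $\Gamma(\lambda)-\lambda(\kappa+1)x=x$. Optimize over $\lambda$. ∎

*Proof of Proposition 1.* Start with $B=\mathcal V$. Repeatedly record $\min_{u\in B}\max_\theta d_B(S_\theta,u)$ and delete a minimizer, as in smallest-last ordering [11]. Each step uses shortest-path computations, and each recorded value is at most $\kappa$. Consider the first deletion of a member of an optimal set $B^*$. The current set contains $B^*$, and $d_B$ is monotone in $B$, so the value recorded is at least $\kappa$. The largest recorded value thus equals $\kappa$.

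Taking $B=\mathcal V$ gives $\kappa\ge R+1$, and $\kappa\le\Delta+1$ is immediate.

Now let $\mathcal G$ be undirected, let $u_0$ attain $R$, and fix $B$. On a shortest path from $u_0$ to $B$, only the last two vertices can lie in $B^+$. Precede it by a shortest path from $S_\theta$ to $u_0$. This adds at most $R$ vertices, so $\kappa\le R+2$. ∎

*Proof of Theorem 5.* Since $\mu\ge\psi$, we still have $w_{k,s}(\theta^\star)\le M$ everywhere. Suppose $p_{v,t-d}(\theta)>M$, and follow a path from $v$ to $i$. At each step $w(\theta)\ge p_{v,t-d}(\theta)>w(\theta^\star)$. So $\theta$ is not the leader, and $y(\theta)=w(\theta)$. Therefore
$$p_{v,t-d}(\theta)>M\ \Longrightarrow\ y_{i,t}(\theta)\ge p_{v,t-d}(\theta).\tag{3}$$
Consequently $y_{i,t}(\theta)\le r$ implies that $p_{v,t-d}(\theta)\le r$, or $p_{v,t-d}(\theta)\le x$, or $M\ge x$. Lemma 2 with $x=(t-d)\Gamma_{v,\theta}(\lambda')/(1+\lambda')$ gives the main bound.

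Part (a) follows from (3), because $M<\infty$ and $p_{v,t}(\theta)/t\to K_v(\theta)$ almost surely.

For (b), take $v$ with $K_v(\theta)=K:=\bar K(\theta)$. Hoeffding's lemma gives $\Gamma_{v,\theta}(\lambda)\ge\lambda K-\lambda^2L^2/2$. At $\lambda=1$ this shows $K\le L^2/2$. The choices $\lambda=\epsilon/L^2$ and $\lambda'=K/L^2$ give exponents at least $\epsilon^2/(2L^2)$ and $K^2/(3L^2)$.

For (c), take $r=\log(2m)$ and $\lambda=\lambda'$, and use a union bound over $i$ and $\theta$. ∎

## Appendix B. Proof of Theorem 2

Given a set $W$ of agents, called *walls*, and $b>0$, put $b_k=b\,\mathbf 1\{k\in W\}$. A *potential* is a function $\varphi:\mathcal V\to[0,\infty)$ with
$$\varphi(j)\le\varphi(k)+b_k\qquad\text{for all }k\text{ and }j\in\mathcal N[k].$$

**Lemma 3 (Attenuation).** Fix $\theta$, a potential $\varphi$, a time $s\ge1$ and $C\ge\log m$. Suppose that for all $k$,
$$y_{k,s-1}(\theta)\le\varphi(k)s+C,\qquad p_{k,s}(\theta)\le(\varphi(k)+b_k)s+C.$$
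Suppose also that $w_{k,s}(\theta')\ge bs+\log m$ for all $k\in W$ and $\theta'\ne\theta$. Then for all $k$,
$$w_{k,s}(\theta)\le(\varphi(k)+b_k)s+C,\qquad y_{k,s}(\theta)\le\varphi(k)s+C.\tag{4}$$

*Proof.* The first bound follows from (1). It implies the second when $k\notin W$. For $k\in W$, put $x=\varphi(k)s+C$. Lemma 1(d) gives $y_{k,s}(\theta)\le\log(1+\frac{m-1}me^x)$, which is at most $x$ because $e^x\ge m$. ∎

A *bit of strength $f$ for a set $T$ of hypotheses* has law $(q,1-q)$ under the hypotheses in $T$ and $(1-q,q)$ under the others. Here $q$ is chosen so that the KL divergence between these laws is $f$.

We use a standard change of measure. Let $\tilde{\mathbb P}$ draw some added bits from their laws under false hypotheses, and let $J$ be the sum of the strengths of those bits. By the strong law, $p_{k,s}(\theta)/s\to a_k(\theta)$ almost surely under $\tilde{\mathbb P}$. To compute $a_k(\theta)$, start from $K_k(\theta)$, with $K_k(\theta^\star)=0$. Add the strength of each bit of agent $k$ whose law under $\theta$ differs from its law under $\tilde{\mathbb P}$. Then subtract the minimum over $\theta$.

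**Lemma 4.** For every $\eta>0$ and every sufficiently large $s_0$, the events
$$E_t=\{|p_{k,s}(\theta)-a_k(\theta)s|\le\eta s\ \text{ for all }k,\theta\text{ and }s_0<s\le t\}$$
satisfy $\mathbb P(E_t)\ge e^{-Jt-o(t)}$.

*Proof.* For large $s_0$, we have $\tilde{\mathbb P}(E_t)\ge3/4$ for all $t$. Fix $\delta>0$. For large $t$, the log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ up to time $t$ is at most $(J+\delta)t$ with $\tilde{\mathbb P}$-probability at least $3/4$. Hence $\mathbb P(E_t)\ge\frac12e^{-(J+\delta)t}$. ∎

*Proof of Theorem 2.* The lower bound in (i) follows from Theorem 1, with a nearest source, $r=\log(2m)$ and a union bound.

For the constructions, fix $\theta$ and $i$ with $d=\operatorname{dist}(S_\theta,i)\ge1$. Let $W=\mathcal V\setminus S_\theta$ and $b,\sigma>0$. Show all agents in $W$ one *shared* bit of strength $J=b+2\sigma$ for $\{\theta\}$. Under $\tilde{\mathbb P}$, draw it as if $\theta$ were true. For $k\in W$ we then have $a_k(\theta)=0$, and $a_k(\theta')\ge b+2\sigma$ for $\theta'\ne\theta$. For $k\in S_\theta$ we have $a_k(\theta)\le\bar K(\theta)$.

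Use the potential
$$\varphi(k)=\sigma+\big(\bar K(\theta)-b\operatorname{dist}(S_\theta,k)\big)^+ .$$
Apply Lemma 4 with $\eta=\sigma/2$ and $\sigma s_0\ge\log m$. Let $C\ge\log m$ bound $y(\theta)$ up to time $s_0$. On $E_t$, Lemma 3 and induction give (4) at time $t$.

For (i), choose $\theta$ and $i$ with $d=\Delta$, and let $b=\bar K(\theta)/d$. Then $w_{i,t}(\theta^\star)-w_{i,t}(\theta)\ge\sigma t/2-C$, so agent $i$ errs for large $t$. Let $\sigma\downarrow0$.

For (ii), let $b=(\epsilon+2\sigma)/d$, with $\sigma$ so small that $J\le\epsilon'/d$. Then $J\le\bar K(\theta)$, so $\bar K(\theta)$ is unchanged. Also $y_{i,t}(\theta)\le(\bar K(\theta)-\epsilon-\sigma)t+C$, as required. ∎

## Appendix C. Proofs of Theorems 3(ii) and 4 and Corollary 1

With independent signals, it is too improbable that all walls are strongly misled. Instead, one agent is strongly misled once, and its evidence is stored by a set of *reservoirs* that keep supplying the walls.

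A *trap* consists of disjoint sets $Q\ne\emptyset$ (reservoirs) and $W$ (walls), a set $U\supseteq Q$ with labels $\chi:U\to\Theta^-$, numbers $b>0$ and $\sigma\ge0$, an integer $\rho\ge1$, and potentials $\varphi_\theta$ for $\theta\in\Theta^-$. We require:

- **(T1)** $\varphi_{\chi(k)}(k)\le\sigma$ for $k\in U$.
- **(T2)** Each wall ends a path of length at most $\rho$ that starts in $Q$ and has its interior vertices in $U$.

Put
$$c=\rho(b+2\sigma),\qquad \gamma=\tfrac12\min\{1,c\},\qquad A_0=(D+1)\max_k\min_{\theta\in\Theta^-}(\varphi_\theta(k)+b_k).$$
Give one agent $h\in Q$ an independent binary *alarm*. It rings with probability $\gamma$ under each false hypothesis and with probability $\gamma e^{-A}$ under $\theta^\star$. Let $p^\circ$ denote the local log-beliefs computed without the alarm. We relabel time so that the process starts at $-F$, for an integer $F\ge0$.

Suppose that $E_t$ are events determined by the other signals, with $\mathbb P(E_t)\ge e^{-Jt-o(t)}$. Suppose the following hold on $E_t$, for constants $s_0\ge0$ and $C\ge\log m$.

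- **(E1)** For false $\theta$, the initial values of $y(\theta)$ and all values of $p^\circ(\theta)$ up to time $s_0$ are at most $C$. Also $p^\circ_{h,s}(\chi(h))\le C$ for all $s\le t$.
- **(E2)** For false $\theta$, all $k$ and $s_0<s\le t$, we have $p^\circ_{k,s}(\theta)\le(\varphi_\theta(k)+b_k)s+C$. If $m\ge3$ and $k\in W$, then also $p^\circ_{k,s}(\theta)\ge bs+\log m$.

Finally, suppose one of the following two cases holds. The number $\omega$ bounds the rate at which reservoirs lose their evidence.

- **Leaky case:** $\sigma=0$. Set $\omega=C$.
- **Sealed case:** For each $q\in Q$, the set $\mathcal N[q]$ lies in $U$ and has a single label. For some $\eta\in(0,\sigma]$, on $E_t$ we have $p^\circ_{k,s}(\theta)\ge(b_k+\sigma+\eta)s$ for all $s_0<s\le t$, $k\in U$ and $\theta\ne\chi(k)$, except possibly when $\theta=\theta^\star$ and $k\in W$. Set $\omega=0$.

**Lemma 5 (Trap).** Assume that $A>A_0+c+\omega$ and
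$$A(F+s_0-D)\ge(A_0+c)s_0+(D+2)C+\rho(c+C)+1.\tag{5}$$
Then $\mu_{h,t}(\theta^\star)\le e^{-ct}$ on an event of probability at least $e^{-It-o(t)}$, where
$$I=J+(c+\omega)\frac{A+\log(1/\gamma)}{A-A_0}+2\gamma e^{-A}.$$
In the sealed case, also $\mu_{h,t}(\chi(h))\ge1/2$ on this event for large $t$. Note that $I\to J+c+\omega$ as $A\to\infty$.

*Proof.* Let $N=s_0+\lceil(c+\omega)t/(A-A_0)\rceil$. For large $t$ we have $s_0+\rho+2\le N\le t$. Consider the event that $E_t$ holds, the alarm rings at all times $-F<s\le N$, and it is silent for $N<s\le t$. Its probability is
$$\mathbb P(E_t)\,(\gamma e^{-A})^{F+N}(1-\gamma e^{-A})^{t-N}\ge e^{-It-o(t)}.$$

*Step 1: The effect of the alarm.* The alarm multiplies the weight of $\theta^\star$ in the local belief of $h$ by $e^{-g_s}$, where $g_s=A(F+s)$ for $s\le N$. Afterwards $g_s$ decreases by at most $2\gamma\le c$ per step. Since $g_N\ge ct$, we have $g_s\ge0$ throughout. Thus $p_{h,s}(\theta)\le p^\circ_{h,s}(\theta)$ for false $\theta$. For every $\theta$, (E1) gives
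$$p_{h,s}(\theta)\ge p_{h,s}(\theta)-p_{h,s}(\chi(h))\ge p^\circ_{h,s}(\theta)+g_s\mathbf 1\{\theta=\theta^\star\}-C.\tag{6}$$
As $h\notin W$, conditions (E1) and (E2) hold for $p$. The lower bound of the sealed case holds for $p$ with an additive loss of $C$. By Lemma 1(b), $w(\theta)$ and $y(\theta)$ are at most $C$ up to time $s_0$ for false $\theta$.

We prove two statements together by induction on $s\in[s_0,t]$:

- **(I)** The bounds (4) hold for every false $\theta$, with $\varphi=\varphi_\theta$.
- **(II)** $y_{k,s}(\theta^\star)\ge cs+\rho(c+C)$ for all $k\in Q$, and for all $k\in\mathcal V$ if $s\le N$.

Statement (I) holds at $s_0$. Step 2 derives (I) at $s>s_0$ from both statements at earlier times. Steps 3 and 4 then derive (II) at $s$.

*Step 2: The walls attenuate.* We claim that
$$w_{k,s}(\theta^\star)\ge(b+2\sigma)s+C\qquad(k\in W).\tag{7}$$
If $s\le N+1$, this follows from $w_{k,s}\ge y_{k,s-1}$ and (II). Otherwise use the path in (T2). By (I), (T1) and Lemma 1(a), each interior vertex has $z\le(b+\sigma)s+C$. Lemma 1(c) and (II) give
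$$w_{k,s}(\theta^\star)\ge c(s-\rho)+\rho(c+C)-(\rho-1)\big((b+\sigma)s+C\big)\ge(b+2\sigma)s+C.$$
Now (7), (E2) and Lemma 3 give (I) at time $s$.

*Step 3: The alarm reaches everyone.* Let $s_0\le s\le N$. By (I) and Lemma 1(a), every $z$ up to time $s$ is at most $A_0s/(D+1)+C$. Apply Lemma 1(c) to a shortest path from $h$ to $k$. This is possible because (5) forces $F+s_0>D$. Using (6) and then (5),
$$\begin{aligned}y_{k,s}(\theta^\star)&\ge A(F+s-D)-A_0s-(D+2)C\\&\ge(A-A_0)(s-s_0)+cs_0+\rho(c+C)+1.\end{aligned}$$
This proves (II) at $s$. At $s=N$ it gives
$$y_{k,N}(\theta^\star)\ge(c+\omega)t+\rho(c+C)+1.\tag{8}$$

*Step 4: The reservoirs remember.* Let $N<s\le t$ and $q\in Q$. By (1),
$$y_{q,s}(\theta^\star)\ge y_{q,N}(\theta^\star)-\sum_{N<\tau\le s}z_{q,\tau}.$$
In view of (8), it suffices to bound the sum by $\omega t+1$. In the leaky case, (I) and (T1) give $z_{q,\tau}\le w_{q,\tau}(\chi(q))\le C$, which suffices.

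In the sealed case, let $k\in U$ and $s_0<\tau\le s$. The sealed lower bound, (7), (I) and (T1) give
$$w_{k,\tau}(\theta)-w_{k,\tau}(\chi(k))\ge\eta\tau-2C\qquad(\theta\ne\chi(k)).$$
Lemma 1(d) then yields
$$y_{k,\tau}(\chi(k))\le me^{2C-\eta\tau}.\tag{9}$$
For $q\in Q$, the vector $p_{q,\tau}$ has the same gap, so $p_{q,\tau}(\chi(q))$ obeys the same bound. All of $\mathcal N[q]$ has label $\chi(q)$. Therefore, for $N<\tau\le s$,
$$z_{q,\tau}\le w_{q,\tau}(\chi(q))\le me^{2C-\eta(\tau-1)}.$$
These terms sum to at most 1 for large $t$.

The induction is complete. Statement (II) and the bound (9) at time $t$ give the conclusions. ∎

Below, $\nu_\theta(k)$ is the least number of walls on a path from $S_\theta$ to $k$, not counting the initial vertex. For $j\in\mathcal N[k]$ we have $\nu_\theta(k)\le\nu_\theta(j)+\mathbf 1\{k\in W\}$. Hence $(x-b\nu_\theta)^+$ is a potential for every $x\ge0$.

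*Proof of Theorem 3(ii).* Let $B$ attain $\kappa$. We use the theorem of Chvátal and Lovász [12]: every finite directed graph has an independent set from which each vertex is reachable by a path of length at most two. Let $Q$ be such a set in the subgraph induced by $B$. Put $W=B^+\setminus Q$, $U=B$, $\rho=3$ and $\sigma=0$. Then (T2) holds.

Label each $u\in B$ so that $d_B(S_{\chi(u)},u)\ge\kappa$. On a path from $S_{\chi(u)}$ to $u$, each non-terminal vertex in $Q$ is followed by a wall. A path with $j$ non-initial walls thus has at most $2j+2$ vertices in $B^+$. So $\nu_{\chi(u)}(u)\ge(\kappa-2)/2$. For $\Lambda>0$, set
$$b=\frac{2\Lambda}{\kappa-2},\qquad\varphi_\theta=(\Lambda-b\nu_\theta)^+.$$
Then (T1) holds.

A *ternary signal of size $x$ for $T\subseteq\Theta^-$* takes the values $+,0,-$. Their probabilities are proportional to $(e^{-x},e^{-x},1)$ under hypotheses in $T$, and to $(1,e^{-x},e^{-x})$ under the others. In the original model, agent $k$ observes an independent ternary signal of size $\Lambda$ for $\{\theta:k\in S_\theta\}$. This model has the prescribed source sets, and $\beta\ge\Lambda/2-\log3$. All initial beliefs give mass $m/(2m-1)$ to $\theta^\star$ and $1/(2m-1)$ to each false hypothesis.

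Enrich the model by giving each wall an independent ternary signal of size $b$ for $\Theta^-$, and giving some $h\in Q$ the alarm. Take $F=D+1$, $s_0=0$ and $C=\log(2m)$. Let $E_t$ be the event that all ternary signals equal $0$ at times $-F<s\le0$ and equal $+$ at times $1,\dots,t$. We may take $J=2n(e^{-\Lambda}+e^{-b})$. On $E_t$, for false $\theta$ and $-F\le s\le t$,
$$\log m\le p^\circ_{k,s}(\theta)-\big(\Lambda\mathbf 1\{k\in S_\theta\}+b_k\big)\max\{s,0\}\le C.$$
Since $\varphi_\theta=\Lambda$ on $S_\theta$, and $h\notin S_{\chi(h)}$, conditions (E1) and (E2) follow. The leaky case of Lemma 5, with $A\to\infty$, gives
$$\mathcal E_{\rm ind}\le\frac{6\Lambda}{\kappa-2}+\log(2m)+2n(e^{-\Lambda}+e^{-b}).$$
Divide by $\beta$ and take $\Lambda$ large. ∎

*Proof of Theorem 4.* Write $K=K_{\max}$. In both parts, each $k\in U$ receives an independent *faint bit* of strength $2\sigma>0$ for $\{\chi(k)\}$. Under $\tilde{\mathbb P}$ it is drawn as if $\chi(k)$ were true, and all other signals keep their true laws. Thus $J\le2n\sigma$.

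Take $E_t$ from Lemma 4, applied to the model without the alarm, with $\eta=\sigma/4$. Choose $s_0>D$ with $\sigma s_0/4\ge\log m$, and let $F=0$. In both parts $a_h(\chi(h))=0$ and all other rates of $h$ are at least $2\sigma$. So $\chi(h)$ has the largest local belief after time $s_0$, and (E1) holds for some $C$ independent of $A$. Condition (5) then holds for all large $A$. It remains to construct a trap and check (E2) and the sealed case.

(i) Let $\theta$ be the false hypothesis, and let $B$ attain $\kappa$. Put
$$Q=B,\qquad W=B^+\setminus B,\qquad U=\bigcup_{q\in B}\mathcal N[q],\qquad \chi\equiv\theta,\qquad \rho=1.$$
Then (T2) holds. Let $\bar\nu(k)$ be the least number of walls on a path from $S_\theta$ to $k$, now counting the initial vertex. Stopping a path at its first vertex in $B$ shows that $\bar\nu\ge\kappa-1$ on $B$. Since reservoirs are not walls, the same holds on $U$. As $\bar\nu\le1$ on $S_\theta$ and $\kappa\ge3$, the set $U$ contains no source.

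Set $b=K/(\kappa-1)$ and $\varphi_\theta=\sigma+(K-b\bar\nu)^+$. This is a potential and satisfies (T1). Sources have $a_k(\theta)\le K\le\varphi_\theta(k)+b_k-\sigma$, and all other agents have $a_k(\theta)=0$. This gives (E2). On $U$ we have $a_k(\theta^\star)=2\sigma$, which gives the sealed case. Lemma 5 yields $\mathcal E_{\rm ind}\le2n\sigma+b+2\sigma$. Let $\sigma\downarrow0$.

(ii) Let $Q$ be a maximal set with pairwise distances at least 3. Put $W=\mathcal V\setminus Q$, $U=\mathcal V$ and $\rho=2$. By maximality, (T2) holds. Label each $q\in Q$ so that $\operatorname{dist}(S_{\chi(q)},q)\ge R$. Give every other agent the label of a nearest reservoir. Then each $\mathcal N[q]$ has a single label.

If $j\in\mathcal N[k]$, then $\operatorname{dist}(S_{\chi(k)},j)\ge R-3$. In particular, $k\notin S_{\chi(k)}$. At most one of any three consecutive vertices on a path lies in $Q$, so
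$$\nu_{\chi(k)}(j)\ge\tfrac23(R-4)\qquad(j\in\mathcal N[k]).\tag{10}$$
Set $b=3K/(2(R-4))$, take $0<\sigma\le b/2$, and define
$$\varphi_\theta(k)=\begin{cases}\sigma,&\theta=\chi(k),\\ 3\sigma+(K-b\nu_\theta(k))^+,&\theta\ne\chi(k).\end{cases}$$
Condition (T1) is immediate. We check the potential inequality at $k$:

- If $\theta\ne\chi(k)$, it is inherited from $(K-b\nu_\theta)^+$.
- If $\theta=\chi(k)$ and $k\in Q$, then $\varphi_\theta=\sigma$ on all of $\mathcal N[k]$.
- If $\theta=\chi(k)$ and $k\in W$, then (10) gives $\varphi_\theta(j)\le3\sigma\le\sigma+b$ for $j\in\mathcal N[k]$.

Besides its faint bit, each wall receives an independent bit of strength $b+5\sigma/2$ for $\{\theta^\star\}$. The rates under $\tilde{\mathbb P}$ are:

| | $a_k(\theta^\star)$ | $a_k(\chi(k))$ | $a_k(\theta)$ for other $\theta$ |
|---|---|---|---|
| $k\in Q$ | $2\sigma$ | $0$ | $K_k(\theta)+2\sigma$ |
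| $k\in W$ | $0$ | $b+\sigma/2$ | $K_k(\theta)+b+5\sigma/2$ |

For false $\theta\ne\chi(k)$ we have $\varphi_\theta(k)\ge K_k(\theta)+3\sigma$. With the tolerance $\sigma/4$, the table therefore gives (E2) and the sealed case. Lemma 5 yields $\mathcal E_{\rm ind}\le2n\sigma+2b+4\sigma$. Let $\sigma\downarrow0$. ∎

*Proof of Corollary 1.* Choose agents $v_1,v_2$ at distance $D$, and call the false hypotheses $\theta_1,\theta_2$. Let $v_j$ observe an independent bit for $\{\theta_j\}$ with $q=1/4$. Its strength is $K=\frac12\log3$. Every pair of hypotheses is then distinguishable, and $R=\lceil D/2\rceil\ge5$. Use uniform priors.

Apply the construction of Theorem 4(ii) with $\sigma=b/(2n)$. Then $b$ and $c$ are $\Theta(1/D)$, and $J\le b$. Since $U=\mathcal V$, condition (T1) gives $A_0\le(D+1)(b+\sigma)=O(1)$.

This time fix $A=2A_0+c+1$. Each agent observes at most four binary signals, each with an absolutely bounded log-likelihood ratio. So $L=O(1)$.

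We meet (5) by increasing $F$ instead of $A$. Let $F$ be even. Add to $E_t$ the requirement that every bit other than the alarm alternates between its two values at times $-F<s\le0$. This changes the probability by a factor independent of $t$. During these steps $p^\circ$ stays bounded uniformly in $F$, and at time $0$ it returns to its initial value. Hence $s_0$ and $C$ do not depend on $F$, and (5) holds for large $F$.

The sealed case of Lemma 5 now gives $\mu_{h,t}(\chi(h))\ge1/2$ with exponent
$$I\le b+c\big(2+\log(1/\gamma)\big)+c=O(\log D/D).$$
The shift of time by $F$ does not affect the exponent. ∎
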